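\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Dal}{\ensuremath{\mathcal{D}al}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{re}{Remark}

\title{A Short Completeness Proof for the Action Logic \Dal,\\
with Corrected Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of soundness and completeness for
Schwind's first-order action logic \Dal. The published statement needs
correction: we add two valid but underivable axioms, and either require
terms to be rigid or restrict instantiation. One proof covers both
alternatives. It shortens the known argument by $\omega$-complete sets.
All worlds are obtained from a single recursion with a single kind of
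step, which yields witnesses and maximality together.
\end{abstract}

\section{Introduction}

In the logic \Dal\ of Schwind \cite{Schwind}, modalities are actions
whose arguments can be quantified, as in
$\forall x\,[\mathit{move}(x)]\mathit{at}(x)$. All worlds share one
domain of objects. The main theorem of \cite{Schwind} says that a Hilbert
calculus proves exactly the valid formulas.

The common domain is what makes such a theorem difficult. A canonical
model is usually obtained in three steps.
\begin{itemize}
\item The first world receives witnesses for its quantifiers from a stock
of new names.
\item Its successors receive witnesses although no name is new any more.
\item Each of these sets is made maximal by deciding every formula.
\end{itemize}

We replace the three steps by one instruction: \emph{go through the
universal formulas, and refute an instance of each whenever this is
consistently possible}. Applied to a set closed under the $\omega$-rule,
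it produces a world. Maximality needs no step of its own, because every
formula is the only instance of its vacuous quantification. The
generalization rule makes the instruction applicable to the first world,
and the Barcan axiom makes it applicable to the successors. This use of
the Barcan axiom is due to Thomason \cite{Thomason}.
Section~\ref{sec:related} says what is borrowed and what is saved.

The theorem cannot be proved exactly as printed, because it is false. The
calculus does not prove that distinct objects stay distinct, nor that the
empty action changes nothing. Its instantiation axiom is also unsound if
function symbols may vary between worlds. Section~\ref{sec:logic} states
the corrected theorem, for the whole language and for both readings of
the function symbols. Section~\ref{sec:examples} shows that each
correction is needed. The proof is in the appendix and relies on no other
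completeness theorem.

\section{The action logic \Dal}\label{sec:logic}

We start from a first-order language with equality, $\top$, $\bot$ and
infinitely many variables, and add action symbols, each with an arity.
There may be any number of function, predicate and action symbols.

\paragraph*{Operators}
An \emph{action term} is an expression $a(\bar t)$, where $a$ is an action
symbol and $\bar t$ is a tuple of terms of the right length. Each finite
sequence $A$ of action terms, written with semicolons, gives an
\emph{action operator} $[A]$. The empty sequence is $\varepsilon$, and
$A;B$ denotes concatenation. The \emph{modal operators} are $\Box$ and the
action operators.

\paragraph*{Formulas}
Formulas are generated from atomic formulas by $\neg$, $\wedge$,
$\forall x$ and the modal operators, with arbitrary nesting. The other
connectives and $\exists$ are abbreviations.

\paragraph*{Substitution}
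We write $\alpha^x_t$ for the result of substituting $t$ for the free
occurrences of $x$ in $\alpha$, including those in action terms. The
notation presupposes that no variable of $t$ is captured. An occurrence of
a variable is \emph{shallow} if it lies neither in a subformula to which a
modal operator is applied nor in an action term that follows a semicolon.
For instance, in $[a(x);b(y)]P(z)$ only $x$ is shallow.

\subsection{Semantics of \Dal}

A \emph{structure} consists of nonempty sets $\W$ of worlds and $\Ob$ of
objects, a reflexive and transitive relation $R$ on $\W$, and the
following data for each $w\in\W$, where $R(w)=\{v: wRv\}$:
\begin{itemize}
\item a function $\tau_1(w,F):\Ob^n\to\Ob$ for each $n$-ary function
symbol $F$;
\item a relation $\tau_2(w,P)\subseteq\Ob^n$ for each $n$-ary predicate
symbol $P$;
\item a set $\tau_3(a)(w,\bar o)\subseteq R(w)$ for each $n$-ary action
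symbol $a$ and each $\bar o\in\Ob^n$.
\end{itemize}
It is \emph{rigid} if $\tau_1(w,F)$ never depends on $w$.

Objects serve as names for themselves. Closed terms are evaluated by
$\tau_0(w,o)=o$ and $\tau_0(w,F(\bar t))=\tau_1(w,F)(\tau_0(w,\bar t))$.
Truth of closed formulas has the classical clauses for atoms, $\neg$ and
$\wedge$, with $=$ read as identity, and the clauses
\[
\begin{array}{lcl}
w\models\forall x\alpha &\text{iff}&
  w\models\alpha^x_o \text{ for all } o\in\Ob,\\
w\models\Box\alpha &\text{iff}&
  v\models\alpha \text{ for all } v\in R(w),\\
w\models[a(\bar t)]\alpha &\text{iff}&
  v\models\alpha \text{ for all } v\in\tau_3(a)(w,\tau_0(w,\bar t)),\\
w\models[a(\bar t);B]\alpha &\text{iff}&
  w\models[a(\bar t)][B]\alpha \qquad(B\neq\varepsilon),\\
w\models[\varepsilon]\alpha &\text{iff}& w\models\alpha.
\end{array}
\]
A formula is \emph{valid} in a structure if its universal closure is true
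at every world.

The conditions on $R$ and the last two clauses are left implicit in
\cite{Schwind}, where $\Box$ is declared to be an S4 operator. Values of
terms are written there both with and without a world argument, so we
treat both readings.

\subsection{Axioms and rules of \Dal}

The calculus of \cite{Schwind} contains classical logic. We take this to
mean the tautologies, modus ponens, the axiom $x=x$, and the schema
\[
[E]\qquad x=y\to(\alpha^z_x\to\alpha^z_y)
\]
for variables $x,y,z$ and arbitrary formulas $\alpha$, together with $[A4]$
and $[R2]$ below. Every modal operator $X$ obeys necessitation and the
axiom K, that is, $X(\alpha\to\beta)\to(X\alpha\to X\beta)$. The S4 axioms
are $\Box\alpha\to\alpha$ and $\Box\alpha\to\Box\Box\alpha$. The remaining
postulates are
\[
\begin{array}{ll}
{[A1]} & [A;B]\alpha\leftrightarrow[A][B]\alpha\\
{[A2]} & \Box\alpha\to[A]\alpha\\
{[A3]} & [\varepsilon]\alpha\to\alpha\\
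{[A4]} & \forall x\alpha\to\alpha^x_t\\
{[A5]} & \forall x\,X\alpha\leftrightarrow X\,\forall x\alpha,
         \quad\text{if $x$ does not occur in $X$}\\
{[R2]} & \text{from }\alpha\to\beta\text{ infer }\alpha\to\forall x\beta,
         \quad\text{if $x$ is not free in $\alpha$.}
\end{array}
\]
We call this the \emph{printed calculus}. The system $\Dal_r$ adds
\[
[A3']\quad \alpha\to[\varepsilon]\alpha,
\qquad\qquad
[D]\quad x\neq y\to\Box\,x\neq y\quad(x,y\text{ variables}).
\]
The system $\Dal_f$, intended for flexible terms, is $\Dal_r$ with $[A4]$
restricted to the cases where $t$ is a variable or all free occurrences of
$x$ in $\alpha$ are shallow.

\subsection{Soundness and Completeness}

\begin{theo}\label{main}
Let $\phi$ be any formula.
\begin{enumerate}
\item $\Dal_r$ proves $\phi$ if and only if $\phi$ is valid in all rigid
structures.
\item $\Dal_f$ proves $\phi$ if and only if $\phi$ is valid in all
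structures.
\end{enumerate}
\end{theo}

The appendix proves both parts at once. Since $[A3']$ and $[D]$ are valid,
every complete calculus must derive them, so nothing has been added beyond
what the original claim requires. For rigid structures and formulas
without $=$ and $\varepsilon$, the same proof gives completeness of the
printed calculus itself (Remark~\ref{printed}).

\section{Examples}\label{sec:examples}

Three small models show why the corrections are needed. In all of them
$\W=\{u,v\}$, $R(u)=\{u,v\}$, $R(v)=\{v\}$ and $\Ob=\{0,1\}$. Unless we say
otherwise, functions are constantly $0$, nonlogical predicates are empty,
and every set $\tau_3(a)(w,\bar o)$ is empty.

\begin{ex}
\emph{Unrestricted $[A4]$ is unsound without rigidity.} Let the constant
$k$ denote $0$ at $u$ and $1$ at $v$. Then
$\forall x\exists y\,\Box(y=x)$ is true at $u$, and its instance
$\exists y\,\Box(y=k)$ is false there.
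\end{ex}

\begin{ex}
\emph{The printed calculus does not prove $[D]$, even with $[A3']$.} Read
$=$ as identity at $u$ and as the total relation at $v$. As $R(v)=\{v\}$,
the truth of a formula at $v$ does not depend on which names occur in it.
Hence $x=x$ and $[E]$ hold at $v$, as well as at $u$. The soundness of the
other printed postulates and of $[A3']$ does not involve the meaning of
$=$. So every theorem holds at both worlds, whereas
$0\neq1\to\Box\,0\neq1$ fails at $u$.
\end{ex}

\begin{ex}
\emph{The printed calculus does not prove $[A3']$, even with $[D]$.} Let an
atom $P$ be true at $u$ only, and read every action operator, including
$[\varepsilon]$, as $\Box$. Then $[A1]$--$[A3]$ become laws of S4, and
$[D]$ and the other printed postulates remain sound. But
$P\to[\varepsilon]P$ fails at $u$.
\end{ex}

\section{Conclusion and Related Work}\label{sec:related}

The proof in \cite{Schwind} has eight lemmas. It uses Henkin axioms,
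Zorn's lemma and a generation of worlds in stages. Its Lemma~4 asserts that
passing to a successor brings no new terms, although the extension
procedure it invokes works by adding new ones. The Barcan axiom $[A5]$ is
never used. The common domain is therefore not secured there.

The textbook method for a common domain \cite{HC} has two different
constructions of witnesses, one for the first world and one for successors.
Each is followed by Lindenbaum's lemma.

The closest earlier work, and the shortest route known to us, is the method
of $\omega$-complete sets of Thomason \cite{Thomason}. See also
\cite{Garson,Goldblatt}, and \cite{Tanaka,TanakaOno} for its algebraic
form. Both of our main lemmas state facts from this tradition.
Lemma~\ref{extension} is a form of the Rasiowa--Sikorski lemma \cite{RS}
and of the Henkin--Orey theorem \cite{Henkin,Orey}, and
Lemma~\ref{theories}(2) is Thomason's use of the Barcan axiom. In the usual
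presentation one sets up derivability from assumptions and shows that
$\omega$-completeness survives finite extensions. One then runs a recursion
that decides every formula and also inserts witnesses. In our proof the
given theory stays fixed and only one formula grows. It needs no
derivability from assumptions, no lemma on finite extensions and no
deciding steps, and it never enlarges the language. The gain over
Thomason's method is this shortening; the principle is his.

Modalities indexed by terms are studied in \cite{FTV,LAR}. Axiom $[D]$ is
the familiar necessity of distinctness \cite{HC}. Our restriction on $[A4]$
adapts that of Fagin, Halpern, Moses and Vardi \cite{FHMV} to the arguments
of actions. Sawasaki \cite{Sawasaki} showed that the calculus of
\cite{LAR}, which instantiates and replaces variables only, is incomplete
for flexible terms, and he suggested modifying the system of \cite{FHMV}.
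Part~2 of Theorem~\ref{main} shows that such a modification works for \Dal.

\appendix
\section{Appendix: Proof of the theorem}

\subsection{Soundness}

Replace free variables by names. At a world $w$, each modal operator
quantifies over a set of worlds, which gives K and necessitation. That set
lies in $R(w)$, because $R$ is reflexive and transitive and contains every
action step. This gives $[A2]$, and the same properties of $R$ give the S4
axioms. Axiom $[A5]$ interchanges two universal quantifiers whose ranges
are independent of each other.

For $[A4]$, let $o=\tau_0(w,t)$. The formulas $\alpha^x_t$ and
$\alpha^x_o$ have the same truth value at $w$ if $t$ denotes $o$ wherever a
substituted occurrence is evaluated. This is so if the structure is rigid,
or if $t$ was a variable and is now a name. It is also so if the
occurrences are shallow, since they are then evaluated at $w$. The
remaining postulates follow directly from the truth clauses.

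\subsection{Completeness}

Let $\vdash$ denote provability in either system. Both have the
generalization rule, by $[R2]$. Both prove
$\forall x(\gamma\to\alpha)\to(\gamma\to\forall x\alpha)$ when $x$ is not
free in $\gamma$, by $[A4]$ with $t=x$ and $[R2]$.

Fix $\phi$ with $\nvdash\phi$. Passing to its universal closure, we may
assume that $\phi$ is closed. Choose disjoint countably infinite sets $V$
and $C$ of variables such that $V$ contains the variables of $\phi$. The
letters $c,d$ range over $C$. A \emph{$C$-term} is a term built from $C$
and the function symbols of $\phi$. A \emph{sentence} is a formula in the
nonlogical symbols of $\phi$ whose quantified variables lie in $V$ and
whose free variables lie in $C$. There are countably many sentences.
Derivations may use arbitrary formulas.

\begin{de}
A \emph{theory} is a set $\Gamma$ of sentences that contains the provable
sentences, is closed under modus ponens, and satisfies, for every sentence
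$\forall x\alpha$,
\begin{equation}\tag{$\omega$}
\text{if }\alpha^x_c\in\Gamma\text{ for all }c,
\text{ then }\forall x\alpha\in\Gamma.
\end{equation}
A \emph{world} is a theory that contains exactly one of $\psi$ and
$\neg\psi$, for each sentence $\psi$.
\end{de}

\begin{lem}\label{extension}
If $\Gamma$ is a theory and $\psi\notin\Gamma$ is a sentence, then there is
a world $w\supseteq\Gamma$ with $\psi\notin w$.
\end{lem}

\begin{proof}
Call a sentence $\gamma$ \emph{possible} if $\neg\gamma\notin\Gamma$. Then
$\gamma_0=\neg\psi$ is possible. Enumerate the sentences that begin with
$\forall$. If the $n$th is $\forall x\alpha$, put
\[
\gamma_{n+1}=\gamma_n\wedge\neg\alpha^x_c
\]
for some $c$ that makes this sentence possible. If there is no such $c$,
put $\gamma_{n+1}=\gamma_n$. Let
\[
w=\{\chi : (\gamma_n\to\chi)\in\Gamma\text{ for some }n\}.
\]
Each $\gamma_n$ is possible and implies its predecessors. So $w$ includes
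$\Gamma$, contains $\neg\psi$, is closed under modus ponens, and contains
no sentence together with its negation.

If no $c$ was available at step $n$, then
$(\gamma_n\to\alpha^x_c)\in\Gamma$ for all $c$. By $(\omega)$ we get
$\forall x(\gamma_n\to\alpha)\in\Gamma$, hence $\forall x\alpha\in w$.
Thus, for every sentence $\forall x\alpha$,
\[
\forall x\alpha\in w\qquad\text{or}\qquad
\neg\alpha^x_c\in w\ \text{ for some }c.
\]
This gives $(\omega)$ for $w$. When $\alpha$ is itself a sentence, so that
the quantifier is vacuous, it gives $\alpha\in w$ or $\neg\alpha\in w$.
\end{proof}

From now on $X$ is $\Box$ or an operator $[a(\bar t)]$ with $a$ occurring
in $\phi$ and $C$-terms $\bar t$. Put
$\Gamma^X=\{\psi: X\psi\in\Gamma\}$.

\begin{lem}\label{theories}
\textup{(1)} The provable sentences form a theory.
\textup{(2)} If $\Gamma$ is a theory, so is $\Gamma^X$.
\end{lem}

\begin{proof}
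(1) Only $(\omega)$ needs checking. Take $c$ not occurring in $\alpha$.
From $\vdash\alpha^x_c$, generalize on $c$ and instantiate it to $x$. This
gives $\vdash\alpha$, and so $\vdash\forall x\alpha$.

(2) By necessitation and K, the set $\Gamma^X$ contains the provable
sentences and is closed under modus ponens. Suppose that
$X\alpha^x_c\in\Gamma$ for all $c$. Since $x\in V$ does not occur in $X$,
rule $(\omega)$ gives $\forall x\,X\alpha\in\Gamma$, and $[A5]$ gives
$X\,\forall x\alpha\in\Gamma$.
\end{proof}

Membership in a world $w$ now obeys the truth clauses. This is clear for
$\neg$ and $\wedge$, and moreover
\begin{align}
\forall x\alpha\in w &\iff \alpha^x_c\in w\text{ for all }c,
\label{all}\\
X\psi\in w &\iff \psi\in v\text{ for every world }v\supseteq w^X.
\label{box}
\end{align}
Here \eqref{all} is $[A4]$ together with $(\omega)$, and \eqref{box} is
Lemma~\ref{extension} applied to the theory $w^X$. It remains to read off a
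structure.

\paragraph*{Worlds}
By the two lemmas there is a world $w_0$ with $\phi\notin w_0$. For any
world $w$, let $R(w)$ be the set of worlds that include $w^\Box$. The S4
axioms make $R$ reflexive and transitive. Put $\W=R(w_0)$. By $[A2]$ we
have $w^\Box\subseteq w^X$. So if $w\in\W$, every world $v\supseteq w^X$
lies in $R(w)$, and hence in $\W$.

\paragraph*{Objects}
Both systems prove, for $C$-terms $s,t$ and $x,z\in V$,
\begin{equation}\label{eq}
t=t,\qquad \exists x\,(t=x),\qquad
s=t\to(\beta^z_s\leftrightarrow\beta^z_t),
\end{equation}
provided that all free occurrences of $z$ in $\beta$ are shallow. The first
and third come from the equality axioms, written with new variables, by
generalization and shallow instances of $[A4]$. The second follows from the
shallow instance $\forall x\,(t\neq x)\to t\neq t$. In particular, $=$ is
provably symmetric and transitive.

Write $c\sim d$ if $(c=d)\in w_0$, and let $\Ob$ be the set of classes
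$|c|$ of this equivalence relation. From $\vdash\Box\,c=c$ and $[E]$ we get
$\vdash c=d\to\Box\,c=d$. Together with $[D]$, this shows that every
$w\in\W$ contains $c=d$ exactly when $c\sim d$.

Let $w\in\W$ and let $t$ be a $C$-term. By \eqref{eq} and \eqref{all},
$(t=c)\in w$ for some $c$, and $c$ is unique up to $\sim$. Put $|t|_w=|c|$.
Then $|c|_w=|c|$, and
\begin{equation}\label{id}
(s=t)\in w\iff |s|_w=|t|_w.
\end{equation}

\paragraph*{Symbols}
For the symbols of $\phi$, for $w\in\W$ and for tuples $\bar t$ of
$C$-terms, define
\begin{align*}
\tau_1(w,F)(|\bar t|_w)&=|F(\bar t)|_w,\\
|\bar t|_w\in\tau_2(w,P)&\iff P(\bar t)\in w,\\
\tau_3(a)(w,|\bar t|_w)&=\{v\in\W: v\supseteq w^{[a(\bar t)]}\}.
\end{align*}
Every tuple of objects has the form $|\bar t|_w$. The right sides depend
only on that tuple. To see this, use \eqref{id} and change one argument at
a time by \eqref{eq}, taking for $\beta$ the formulas
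$F(\bar t)=F(\dots z\dots)$, $P(\dots z\dots)$ and
$[a(\dots z\dots)]\psi$, with $\psi$ any sentence. Symbols outside $\phi$
are interpreted by fixed constant functions and empty sets. We have already
seen that $\tau_3(a)(w,\bar o)\subseteq R(w)$, so this is a structure.

In the case of $\Dal_r$ the structure is rigid. Indeed, generalization and
unrestricted $[A4]$ turn $c=d\to\Box\,c=d$ into $t=d\to\Box\,t=d$. Hence
$|t|_w=|t|_{w_0}$ for all $w\in\W$.

\begin{proof}[Proof of completeness]
Read each $c\in C$ as the name $|c|$. Induction on $C$-terms gives
$\tau_0(w,t)=|t|_w$. We claim that, for all $w\in\W$ and all sentences
$\psi$,
\[
w\models\psi\iff\psi\in w.
\]
We use induction on the total number of occurrences in $\psi$ of $\neg$,
$\wedge$, $\forall$, $\Box$, $\varepsilon$, semicolons and action symbols.
Atoms are covered by \eqref{id} and the definition of $\tau_2$, and the
Boolean cases are immediate. The case $\forall x\alpha$ is \eqref{all},
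since every object is some $|c|$. The cases $\Box\alpha$ and
$[a(\bar t)]\alpha$ are \eqref{box}. Finally, $[\varepsilon]\alpha$ and
$[a(\bar t);B]\alpha$ with $B\neq\varepsilon$ are equivalent to the smaller
sentences $\alpha$ and $[a(\bar t)][B]\alpha$. This holds on the left by
definition, and on the right by $[A3]$, $[A3']$ and $[A1]$.

Since $\phi\notin w_0$, the formula $\phi$ is false at $w_0$. This proves
both parts of Theorem~\ref{main}.
\end{proof}

\begin{re}\label{printed}
Suppose that $\phi$ contains neither $=$ nor $\varepsilon$, and let
$\vdash$ be provability in the printed calculus. Admit only sentences
without these two symbols, and let $c$ range over all $C$-terms in
$(\omega)$, in the two lemmas and in \eqref{all}. The proofs are unchanged,
with $c$ still chosen from $C$ in Lemma~\ref{theories}(1). Replace the
paragraph on objects by taking $\Ob$ to be the set of $C$-terms and
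$|t|_w=t$. The structure is then rigid, each object is the value of a
$C$-term, and the final induction goes through. Neither $[D]$ nor $[A3']$
is used. So the printed calculus proves every such $\phi$ that is valid in
all rigid structures.
\end{re}

\end{document}
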